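\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cone}{\operatorname{cone}}

\begin{document}

\title{Near-Optimal Convergence Time for Static Time Average Optimization and Convex Programs, Without Lagrange Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how quickly time averages can solve a static problem with $K$ constraints. The only operation allowed is the one used by drift-plus-penalty: post non-negative weights and carry out an option that minimizes the weighted sum. Every response counts in the average. The problem is assumed feasible, the option set is compact with a known Euclidean size bound $G$, and ties are broken by a fixed rule. No Slater condition or Lagrange multiplier is needed. A deterministic algorithm keeps the cumulative excess cost and the Euclidean norm of the cumulative violation within $O(G\sqrt K\log^2(2t))$ at every time $t$. With an elementary rule and a converse, this determines the optimal worst-case convergence time in the Euclidean norm for $K\geq2$. It is $\min\{G^2/\epsilon^2,\,G\sqrt K/\epsilon\}$, up to a factor $O(\log^2(G/\epsilon))$. A second algorithm has convergence time $O(GK\log(2K)/\epsilon)$. A third, randomized algorithm meets each constraint in expectation after $(G/\epsilon)^{3/2}$ slots, up to factors logarithmic in $K$ and $G/\epsilon$. Computation between slots is not counted.
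\end{abstract}

\section{Introduction}

Let $K$ be a positive integer, let $c_1,\ldots,c_K$ be real numbers, and let $\cY\subseteq\R^{K+1}$ be a compact set of options $y=(y_0,\ldots,y_K)$. One option $y(t)$ is carried out on each slot $t\in\{0,1,2,\ldots\}$. The time average of these options should solve:
\begin{eqnarray}
\mbox{Minimize:} & y_0 \label{eq:p1}\\
\mbox{Subject to:} & y_k\leq c_k \quad \forall k\in\{1,\ldots,K\} \label{eq:p2}\\
& y\in\operatorname{conv}(\cY) \label{eq:p3}
\end{eqnarray}
The problem is assumed feasible, with optimal value $y_0^{opt}$. Every convex program with continuous functions on a compact convex domain has this form (Section \ref{sec:convex}).

The controller does not know $\cY$. On slot $t$ it posts a weight vector $\theta(t)\in\R_+^{K+1}$, and the system responds with
\begin{equation}\label{eq:response}
y(t)\in\arg\min_{y\in\cY}\ \theta(t)\cdot y .
\end{equation}
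The controller then observes $y(t)$. A rule for choosing weights from past responses is called a \emph{price-based algorithm}. Drift-plus-penalty \cite{sno-text} is the rule $\theta(t)=(V,Q_1(t),\ldots,Q_K(t))$, where $V$ is a constant and $Q_k(t)$ is a virtual queue for constraint $k$.

Let $c=(y_0^{opt},c_1,\ldots,c_K)$ and define the error vector
\[ \overline e(t)=\frac1t\sum_{\tau=0}^{t-1}\big(y(\tau)-c\big). \]
Write $v^+$ for the entrywise positive part of $v$ and $\norm{v}$ for its Euclidean norm. An algorithm has \emph{convergence time} $T$ for accuracy $\epsilon$ if
\begin{equation}\label{eq:strong}
\norm{\overline e(t)^+}\leq\epsilon\quad\forall t\geq T .
\end{equation}
Neely \cite{neely-simple} uses the weaker requirement
\begin{equation}\label{eq:weak}
\E[\overline e_k(t)]\leq\epsilon\quad\forall k\in\{0,\ldots,K\},\ \forall t\geq T .
\end{equation}
He proves that drift-plus-penalty achieves it with $T=O(1/\epsilon^2)$ whenever a Lagrange multiplier exists, and he notes that faster results were available only for special systems. This leaves open how fast the responses \eqref{eq:response} can be made to converge on an arbitrary static problem.

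\subsection{Contributions}

Let $G$ be the size bound defined in Section \ref{sec:assumptions}. The results below need only feasibility, knowledge of $G$, and a fixed rule for breaking ties in \eqref{eq:response}. Constants hidden by $O(\cdot)$ in these results are absolute.

\begin{enumerate}
\item A deterministic price-based algorithm satisfies
\[ \norm{\overline e(t)^+}\leq O\big(G\sqrt K\log^2(2t)/t\big) \]
for all $t\geq1$ (Theorem \ref{thm:main}). This is the main result. Up to logarithms, the cumulative error stops growing at the level that a quadratic drift argument allows after $K$ slots.

\item The optimal worst-case convergence time under \eqref{eq:strong} is $\min\{G^2/\epsilon^2,G\sqrt K/\epsilon\}$, up to a factor $O(\log^2(G/\epsilon))$, when $K\geq2$ and $\epsilon\leq G/8$ (Theorem \ref{thm:converse}). The converse holds even for a controller that knows $\cY$. Thus, learning $\cY$ through responses that must all be carried out costs at most a logarithmic factor in the worst case.

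\item A second deterministic algorithm keeps the cumulative error within $O(GK\log(2K))$ forever (Theorem \ref{thm:forever}). Its convergence time is $O(1/\epsilon)$ for fixed $G$ and $K$.

\item A randomized algorithm achieves \eqref{eq:weak} in $(G/\epsilon)^{3/2}$ slots, up to factors logarithmic in $K$ and $G/\epsilon$ (Theorem \ref{thm:many}). Under the criterion of \cite{neely-simple}, the exponent $2$ can therefore be lowered with no polynomial dependence on $K$. The exponent $3/2$ is not claimed to be optimal.
\end{enumerate}

The algorithms store past responses and solve auxiliary problems between slots, so they require far more computation than drift-plus-penalty. The results count slots only. They do not cover option sets that vary randomly from slot to slot.

\subsection{Applications}

Suppose a network operator announces link prices and users respond with the rates that suit them best. The operator sees the total cost and the link loads. A trial price produces real traffic, so a poor response cannot be discarded. The same is true when a scheduler has a max-weight solver for a fixed network and transmits every schedule it computes. In both cases $t\,\overline e_k(t)$ is the accumulated excess of demand over capacity on resource $k$.

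\subsection{Prior work}

On static problems, drift-plus-penalty is a dual subgradient method with primal averaging \cite{nedic,neely-simple}. Faster convergence is known under polyhedral or locally quadratic structure \cite{sucha} and under strong convexity \cite{yu-strong}. Yu and Neely \cite{yu-parallel} obtain error $O(1/t)$ for convex programs with Lipschitz constraint functions and a Lagrange multiplier. They add a proximal term to the subproblem, so their algorithm is not price-based.

Cutting plane methods \cite{vaidya} and accuracy certificates \cite{nor} produce a good weighted combination from a number of responses of order $K\log(KG/\epsilon)$. Exploring in this way and then time sharing gives a convergence time of order $(GK/\epsilon)\log(KG/\epsilon)$, because each exploratory slot can add $G$ to the cumulative error. This is the natural benchmark. Theorem \ref{thm:main} lowers its factor $K$ to the optimal $\sqrt K$, at the cost of one more logarithm. Theorem \ref{thm:forever} removes its logarithm of $1/\epsilon$.

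The closest online problem is the cutting plane game of Gollapudi et al.\ \cite{gollapudi}, who give regret $O(d\log T)$ and $\exp(O(d\log d))$ in dimension $d$. That regret measures one hidden linear functional of the cumulative error, whereas here the whole vector must stay small at all times. The estimate in Section \ref{sec:forever} is a horizon-free bound of the kind sought for that game, and no priority is claimed for it in that setting. Keeping partial sums of \emph{known} vectors small is the Steinitz problem \cite{grinberg,banaszczyk}. Recent work \cite{bullins,loginov} shows that about $1/\epsilon$ subgradient queries suffice over an $\ell_1$ ball when subgradients are bounded in Euclidean norm. This is the geometry of Theorem \ref{thm:many}, but those results count queries and do not require the responses to be carried out.

Several tools are borrowed. Lemma \ref{lem:midpoint} adapts the volume argument behind the method of inscribed ellipsoids \cite{tke,khachiyan}. Potentials with one enlarged body for each dyadic scale appear in contextual search \cite{liu}. Section \ref{sec:many} uses a Gaussian perturbed leader \cite{kalai}, which is related to the Steiner point used for chasing nested convex bodies \cite{bubeck}. The main new ingredient is the Lyapunov function of Section \ref{sec:main}. It lets exploration, compensation, and rounding to whole slots all proceed with almost no drift.

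\section{Assumptions and basic tools}

Throughout, $d=K+1$ and $\log$ is the natural logarithm.

\subsection{Boundedness and tie breaking}\label{sec:assumptions}

The controller knows $c_1,\ldots,c_K$ and a number $G>0$ with
\begin{equation}\label{eq:G}
(y_0-y_0')^2+\sum_{k=1}^K(y_k-c_k)^2\leq G^2\quad\forall y,y'\in\cY .
\end{equation}
Ties in \eqref{eq:response} are broken by an arbitrary fixed rule, so equal weight vectors produce equal responses. Any of the weights can be zero, including the weight on $y_0$.

\subsection{Queries, replays, and the virtual queue}\label{sec:reduction}

On slot $0$, every algorithm below posts $(1,0,\ldots,0)$ and learns $y_0^{min}=\min_{y\in\cY}y_0$. Suppose a later weight vector $\theta$ produces the response $y$. If $\theta_0=0$, let $\ell=y_0^{min}$. Otherwise let
\[ \ell=\max\Big\{y_0^{min},\ y_0+\frac1{\theta_0}\sum_{k=1}^K\theta_k(y_k-c_k)\Big\}. \]
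The controller records the vector
\[ z=(y_0-\ell,\ y_1-c_1,\ \ldots,\ y_K-c_K)/G . \]
The response also minimizes $\theta\cdot y$ over $\operatorname{conv}(\cY)$. Comparing it with a solution of \eqref{eq:p1}--\eqref{eq:p3} gives $\theta\cdot y\leq\theta\cdot c$. Hence $y_0^{min}\leq\ell\leq y_0^{opt}$, and
\begin{equation}\label{eq:z}
\norm z\leq1,\qquad \theta\cdot z\leq0,\qquad y-c\leq Gz ,
\end{equation}
where the last inequality is entrywise.

A slot is used either for a \emph{query}, which posts a chosen $\theta$ and records $z$, or for a \emph{replay}, which posts an earlier weight vector to obtain its $z$ again. Let $\cS_0$ be the set of the $d$ coordinate unit vectors. Let $\cS$ consist of $\cS_0$ and the vectors recorded so far. Write $\cone(\cS)$ for the set of non-negative combinations of $\cS$, and define
\[ \cC(\cS)=\{w\in\R^d: z\cdot w\geq0\ \ \forall z\in\cS\}\subseteq\R^d_+ . \]

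The \emph{virtual queue} $Q\in\R^d$ starts at zero. Each slot after slot $0$ adds its vector $z$ to $Q$. The controller can also add non-negative multiples of coordinate vectors, which uses no slot. By \eqref{eq:z}, the queue after $t$ slots satisfies
\begin{equation}\label{eq:queue-error}
t\norm{\overline e(t)^+}\leq G(1+\norm Q).
\end{equation}
If the algorithm restarts with a new queue from time to time, the norms of the queues are added on the right side.

For example, always query $\theta=Q$ and update $Q$ to $(Q+z)^+$. Since $Q\cdot z\leq0$, each slot raises $\norm Q^2$ by at most $1$. This is Blackwell's argument \cite{blackwell}, and it gives
\begin{equation}\label{eq:simple}
\norm{\overline e(t)^+}\leq 2G/\sqrt t .
\end{equation}

\subsection{Inscribed ellipsoids}

For $s>0$ and $w\in\cC(\cS)$, let $H_s(w,\cS)$ be the maximum of $\log\det(\Sigma/s^2)$ over positive definite matrices $\Sigma$ satisfying
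\begin{equation}\label{eq:ellipsoid}
z^T\Sigma z\leq(z\cdot w+s)^2\quad\forall z\in\cS .
\end{equation}
This measures the largest ellipsoid centered at $w$ that fits in $\cC(\cS)$ when each inequality is relaxed by $s$.

The matrix $s^2I$ is feasible, and the coordinate vectors force $\Sigma_{kk}\leq(w_k+s)^2$. So the maximum is attained. The inequalities of Hadamard and Jensen give
\begin{equation}\label{eq:range}
0\leq H_s(w,\cS)\leq2d\log\Big(1+\frac{\norm w}{s\sqrt d}\Big).
\end{equation}
If every number $z\cdot w+s$ is multiplied by at least $\beta$, then $\beta^2\Sigma$ remains feasible. It follows that $H_s$ is continuous in $w$, and that for $v\in\cC(\cS)$ and $0<\beta\leq1$:
\begin{equation}\label{eq:scale}
H_s(\beta w+v,\cS)\geq H_s(w,\cS)+2d\log\beta .
\end{equation}

\begin{lem}\label{lem:midpoint}
Let $\cS\subseteq\cS'$, $w\in\cC(\cS)$, $w'\in\cC(\cS')$, and $z\in\cS'$. Then
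\begin{align*}
2H_s\Big(\frac{w+w'}2,\cS\Big)&\geq H_s(w,\cS)+H_s(w',\cS')\\
&\quad+\frac19\min\Big\{1,\frac{(z\cdot(w'-w))^2}{(z\cdot w'+s)^2}\Big\}.
\end{align*}
In particular, $H_s(\cdot,\cS)$ is concave.
\end{lem}

\begin{proof}
Let $\Sigma,\Sigma'$ be optimal for $(w,\cS)$ and $(w',\cS')$. Diagonalize them simultaneously as $\Sigma=AA^T$ and $\Sigma'=AD^2A^T$, with $D$ positive diagonal. Put $\Gamma=ADA^T$ and $\delta=w'-w$. Then $2\log\det\Gamma=\log\det\Sigma+\log\det\Sigma'$.

Fix $v\in\cS$, and let $\rho=v\cdot w+s$ and $\rho'=v\cdot w'+s$. One has $\norm{A^Tv}\leq\rho$ and $\norm{DA^Tv}\leq\rho'$. The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\tfrac14v^TA(I+D)^2A^Tv&\leq\tfrac14(\rho+\rho')^2,\\
v^T(\Gamma+\tfrac14\delta\delta^T)v&\leq\rho\rho'+\tfrac14(\rho'-\rho)^2=\tfrac14(\rho+\rho')^2 .
\end{align*}
So both matrices on the left satisfy \eqref{eq:ellipsoid} at $(w+w')/2$. So does their average, which is $\Gamma+B$ with
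\[ B=\tfrac18\big[A(I-D)^2A^T+\delta\delta^T\big]. \]
Since $B$ is positive semidefinite, this settles the case $z=0$.

For $z\neq0$, let $\alpha=\norm{A^Tz}$ and $\alpha'=\norm{DA^Tz}$, and note that $\alpha'\leq z\cdot w'+s$. Then
\[ \frac{\det(\Gamma+B)}{\det\Gamma}\geq1+\frac{z^TBz}{z^T\Gamma z}\geq1+\frac{(\alpha-\alpha')^2+(z\cdot\delta)^2}{8\alpha\alpha'} . \]
The last fraction is at least $1/16$ if $\alpha>2\alpha'$. Otherwise it is at least $(z\cdot\delta)^2/(16\alpha'^2)$. In both cases it is at least $x/16$, where $x\in[0,1]$ is the minimum in the statement. Finally, $2\log(1+x/16)\geq2x/17\geq x/9$.
\end{proof}

\section{Algorithm and convergence time analysis}\label{sec:main}

\subsection{The Lyapunov function}

Fix an integer $T\geq2$. The algorithm is first described for an \emph{epoch} of $T$ slots. Let $J=\lceil\log_2T\rceil+3$ and $\sigma=2^{3-J}$, so that $\sigma\leq1/T$. For $j\in\{1,\ldots,J\}$ let
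\[ s_j=2^{4-j},\qquad a_j=64/s_j,\qquad b_j=648J^2s_j . \]
Put $b=\sum_jb_j=O(J^2)$. Given $Q,P\in\R^d$ and $\cS$, define the following function of $\theta,w_1,\ldots,w_J\in\cC(\cS)$:
\begin{align}
F&=Q\cdot(2\theta-\overline w)+P\cdot\theta-\tfrac12\norm\theta^2\nonumber\\
&\quad+\sum_{j=1}^J\Big[b_jH_\sigma(w_j,\cS)-\frac{a_j}2\norm{w_j-\theta}^2\Big],\label{eq:F}
\end{align}
where $\overline w=\frac1J\sum_jw_j$. This function is continuous and strictly concave, and by \eqref{eq:range} it tends to $-\infty$ at infinity. So it has a unique maximizer. Let $L(Q,P,\cS)$ be the maximum value and $\theta(Q,P,\cS)$ the maximizing $\theta$. Evaluating $F$ at zero shows $L\geq0$.

The algorithm uses $P=0$ and queries $\theta(Q,0,\cS)$. The parameter $P$ is needed only in the analysis. Each $w_j$ is drawn toward the interior of the cone and is tied to $\theta$ by a spring. It resists movements of $\theta$ of size about $s_j$. The point $\theta$ itself is free to reach the boundary, which is what makes replays affordable. The term $-Q\cdot\overline w$ supplies a gain whenever a response has positive slack at the points $w_j$.

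\subsection{Drift due to a query}

\begin{lem}\label{lem:drift}
Let $\theta=\theta(Q,P,\cS)$. For every $z$ with $\norm z\leq1$:
\[ L(Q+z,P,\cS\cup\{z\})\leq L(Q,P,\cS)+2\theta\cdot z+2\sigma . \]
\end{lem}

\begin{proof}
Let $\cS'=\cS\cup\{z\}$. Let $\xi=(\theta,w_1,\ldots,w_J)$ and $\xi'=(\theta',w_1',\ldots,w_J')$ be the maximizers for $(Q,P,\cS)$ and $(Q+z,P,\cS')$. Let $F$ and $F'$ denote \eqref{eq:F} with parameters $(Q,P,\cS)$ and $(Q,P,\cS')$. Define
\[ \delta=\theta'-\theta,\quad \delta_j=w_j'-w_j,\quad r_j=z\cdot w_j'\geq0 , \]
and let $\overline r=\frac1J\sum_jr_j$. Lemma \ref{lem:midpoint} and the parallelogram law give $2F((\xi+\xi')/2)\geq F(\xi)+F'(\xi')+\gamma$, where
\[ \gamma=\frac{\norm\delta^2}4+\sum_{j=1}^J\Big[\frac{a_j}4\norm{\delta_j-\delta}^2+\frac{b_j}9\min\Big\{1,\frac{(z\cdot\delta_j)^2}{(r_j+\sigma)^2}\Big\}\Big]. \]
Since $\xi$ maximizes $F$, it follows that $F'(\xi')\leq F(\xi)-\gamma$. With $x=z\cdot\delta$, this yields
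\begin{align*}
L(Q+z,P,\cS')&=F'(\xi')+2z\cdot\theta'-\overline r\\
&\leq L(Q,P,\cS)+2z\cdot\theta+2x-\overline r-\gamma .
\end{align*}
The lemma follows if $x\leq\sigma$. It remains to show that $\overline r+\gamma\geq2x$ when $x>\sigma$.

If $x\geq8$, then $\gamma\geq x^2/4\geq2x$. Otherwise choose $j$ with $s_j/2<x\leq s_j$. At least one of three cases holds:
\begin{itemize}
\item $r_j\geq2Jx$. Then $\overline r\geq2x$.
\item $z\cdot\delta_j\leq x/2$. Then $\norm{\delta_j-\delta}\geq x/2$, and so $\gamma\geq a_jx^2/16=4x^2/s_j\geq2x$.
\item $r_j<2Jx$ and $z\cdot\delta_j>x/2$. Then $r_j+\sigma\leq3Jx$, and so $\gamma\geq b_j/(324J^2)=2s_j\geq2x$.
\end{itemize}
This completes the proof.
\end{proof}

\subsection{Drift due to replays}

A vector can be replayed only a whole number of times. The next lemma shows that randomized rounding of this number costs almost nothing.

\begin{lem}\label{lem:replay}
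Let $z\in\cS$ and $\lambda\geq0$. Let $n=\lfloor\lambda+U\rfloor$, where $U$ is uniform on $[0,1)$. For all $Q,P$:
\begin{align}
L(Q+\lambda z,P,\cS)&\leq L(Q,P+2\lambda z,\cS),\label{eq:replay1}\\
\E[L(Q+nz,P,\cS)]&\leq L(Q,P+2\lambda z,\cS)+2\sigma .\label{eq:replay2}
\end{align}
\end{lem}

\begin{proof}
Inequality \eqref{eq:replay1} holds because $z\cdot\overline w\geq0$ throughout the domain of $F$.

Let $m=\lfloor\lambda\rfloor$, $p=\lambda-m$, and $P'=P+2mz$. By \eqref{eq:replay1},
\[ L(Q+nz,P,\cS)\leq L(Q+(n-m)z,P',\cS). \]
The variable $n-m$ is $1$ with probability $p$ and is $0$ otherwise. Lemma \ref{lem:drift} bounds the expectation of the right side by
\[ L(Q,P',\cS)+2p\,z\cdot\theta(Q,P',\cS)+2\sigma . \]
The first two terms equal the objective for $(Q,P'+2pz,\cS)$, evaluated at the maximizer for $(Q,P',\cS)$. Their sum is therefore at most $L(Q,P+2\lambda z,\cS)$.
\end{proof}

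\subsection{The compensation vector}

\begin{lem}\label{lem:compensate}
Let $(\theta,w_1,\ldots,w_J)$ be the maximizer for $(Q,0,\cS)$, and define
\begin{equation}\label{eq:u}
u=\frac12\Big[\theta-\sum_{j=1}^Ja_j(w_j-\theta)\Big]-Q .
\end{equation}
Then:

a) $u\in\cone(\cS)$ and $L(Q,2u,\cS)=L(Q,0,\cS)$.

b) $\norm{Q+u}\leq\frac12\norm Q+\frac12\norm\theta+144J^2\sqrt d$.

c) $\norm\theta^2\leq2L(Q,0,\cS)+4db$.
\end{lem}

\begin{proof}
a) The gradient of $F$ in $\theta$ is $-2u$. Since $\theta$ is optimal over the cone $\cC(\cS)$, one has $u\cdot\theta=0$ and $u\cdot v\geq0$ for all $v\in\cC(\cS)$. Farkas' lemma gives $u\in\cone(\cS)$.

Now change $P$ from $0$ to $2u$. At the same point, the value of $F$ is unchanged, the gradient in $\theta$ is zero, and $(w_1,\ldots,w_J)$ is still optimal for this $\theta$. The function $F$ is a differentiable concave function plus a concave function of $(w_1,\ldots,w_J)$ alone. Hence these two first-order conditions imply joint optimality.

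b) Put $v_j=w_j-\theta$. Replace $w_j$ by $\theta+\beta v_j=\beta w_j+(1-\beta)\theta$ with $0<\beta<1$. This cannot increase $F$, so \eqref{eq:scale} gives
\[ \frac{1-\beta}JQ\cdot v_j+\frac{1-\beta^2}2a_j\norm{v_j}^2+2db_j\log\beta\leq0 . \]
Dividing by $1-\beta$ and letting $\beta\to1$ yields
\[ a_j\norm{v_j}^2\leq\norm Q\norm{v_j}/J+2db_j . \]
Solving this quadratic inequality gives
\[ a_j\norm{v_j}\leq\frac{\norm Q}J+\sqrt{2da_jb_j}=\frac{\norm Q}J+288J\sqrt d . \]
Sum over $j$ and substitute into \eqref{eq:u}.

c) Let $X=Q\cdot(2\theta-\overline w)$ and $Z=\frac12\norm\theta^2+\frac12\sum_ja_j\norm{v_j}^2$. Multiply all of $\theta,w_1,\ldots,w_J$ by $\beta<1$, use \eqref{eq:scale}, and let $\beta\to1$ as above. This gives $X\geq2Z-2db$. Since $H_\sigma\geq0$,
\[ L(Q,0,\cS)\geq X-Z\geq\tfrac12\norm\theta^2-2db . \qedhere \]
\end{proof}

\subsection{Scheduling the replays}

By Carath\'eodory's theorem for cones, $u=\sum_{i\in I}\lambda_iz_i$ with $|I|\leq d$, $z_i\in\cS$, and $\lambda_i>0$. Let $I_0$ index the coordinate vectors in this sum and let $I_1$ index the others. Given \emph{phases} $U_i\in[0,1)$, define for $\beta\geq0$:
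\[ Q(\beta)=Q+\sum_{i\in I_0}\beta\lambda_iz_i+\sum_{i\in I_1}\lfloor\beta\lambda_i+U_i\rfloor z_i . \]
As $\beta$ increases from $0$ to $1$, each jump of a floor term is carried out as one replay.

\begin{lem}\label{lem:schedule}
If $|I_1|\leq T$, there are phases for which no two jumps coincide and the following hold.

a) At $\beta=1$, and at the first $T$ jumps of each floor term:
\[ \norm{Q(\beta)-Q-\beta u}\leq1+\tfrac12\sqrt d+\sqrt{2d\log T} . \]

b) $L(Q(1),0,\cS)\leq(1+2/T)\big(L(Q,0,\cS)+2d\sigma\big)$.
\end{lem}

\begin{proof}
Take independent uniform phases. The jumps are then distinct with probability $1$. For fixed $\beta$, the vector in (a) is a sum of at most $d$ independent mean-zero terms. Each term takes two values at distance at most $1$, so the expected norm of the sum is at most $\sqrt d/2$.

McDiarmid's inequality \cite{mcdiarmid} states that a function of at most $d$ independent variables, each able to change it by at most $1$, exceeds its mean by $x$ with probability at most $e^{-2x^2/d}$. So the norm exceeds $\frac12\sqrt d+\sqrt{2d\log T}$ with probability at most $T^{-4}$.

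The $l$th jump of term $i$ occurs at $\beta=(l-U_i)/\lambda_i$. Given $U_i$, the same estimate applies to the sum of the other terms, and term $i$ contributes at most $1$. Hence (a) fails with probability at most $(T^2+1)/T^4\leq1/T$.

Apply Lemma \ref{lem:replay} to one index at a time, conditioning on the phases not yet treated. With Lemma \ref{lem:compensate}a this gives
\begin{align*}
\E[L(Q(1),0,\cS)]&\leq L(Q,2u,\cS)+2d\sigma\\
&=L(Q,0,\cS)+2d\sigma .
\end{align*}
Since $L\geq0$, conditioning on (a) multiplies this expectation by at most $(1-1/T)^{-1}\leq1+2/T$. So some outcome with distinct jumps satisfies both (a) and (b).
\end{proof}

\subsection{The algorithm}

Begin an epoch with $Q=0$ and $\cS=\cS_0$. Repeat the following round, stopping as soon as $T$ slots have been used:
\begin{itemize}
\item Query $\theta(Q,0,\cS)$ and record $z$. Add $z$ to $Q$ and insert it in $\cS$.
\item Compute $u$ from \eqref{eq:u} for the updated $Q$ and $\cS$. Select phases satisfying Lemma \ref{lem:schedule} by any fixed rule. Carry out the replays in order, and replace $Q$ by $Q(1)$.
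\end{itemize}
Every quantity used here is determined by past responses. After slot $0$, run successive epochs with $T=2^{2^i}$ for $i=0,1,2,\ldots$.

\subsection{Bounding the queue}

Consider one epoch. Since $\sigma\leq1$, inequality \eqref{eq:range} implies
\[ H_\sigma(w_j,\cS_0)\leq2d\log(1/\sigma)+2\sqrt d\,\big(\norm\theta+\norm{w_j-\theta}\big). \]
Substituting in \eqref{eq:F} and maximizing each quadratic gives
\[ L(0,0,\cS_0)\leq2db\log\frac1\sigma+2db^2+\sum_{j=1}^J\frac{2db_j^2}{a_j}=O(dJ^4). \]
By \eqref{eq:z} and Lemma \ref{lem:drift}, a query increases $L$ by at most $2\sigma$. The replays are covered by Lemma \ref{lem:schedule}b. There are at most $T$ rounds, and $T\sigma\leq1$. Hence, before and after every query:
\[ L(Q,0,\cS)\leq e^2\big(L(0,0,\cS_0)+2d+2\big)=O(dJ^4). \]

Lemma \ref{lem:compensate}c now gives $\norm\theta=O(J^2\sqrt d)$. By Lemmas \ref{lem:compensate}b and \ref{lem:schedule}a, a complete round changes the queue from $Q$ to a vector $Q'$ with
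\[ \norm{Q'}\leq\tfrac12\norm Q+O(J^2\sqrt d). \]
So $\norm Q=O(J^2\sqrt d)$ at the start of every round. A query moves the queue by at most $1$. During the replays, Lemma \ref{lem:schedule}a keeps it within $O(\sqrt{dJ})$ of a segment whose endpoints have norm $O(J^2\sqrt d)$. Therefore, after every slot of the epoch:
\begin{equation}\label{eq:epoch}
\norm Q=O(\sqrt d\,\log^2T).
\end{equation}
The main result follows.

\begin{thm}\label{thm:main}
Suppose \eqref{eq:p1}--\eqref{eq:p3} is feasible and the assumptions of Section \ref{sec:assumptions} hold. The deterministic price-based algorithm above satisfies, for all $t\geq1$:
\[ \norm{\overline e(t)^+}\leq O\Big(\frac{G\sqrt K\log^2(2t)}t\Big). \]
For $0<\epsilon\leq G/2$, its convergence time is
\[ O\Big(\frac{G\sqrt K}\epsilon\log^2\frac{G\sqrt K}\epsilon\Big). \]
\end{thm}

\begin{proof}
Every epoch begun within the first $t$ slots has $T\leq\max\{2,t^2\}$. The value of $\log^2T$ grows by a factor of $4$ from one epoch to the next. So the bounds \eqref{eq:epoch} sum to $O(\sqrt d\log^2(2t))$. Apply \eqref{eq:queue-error} and $d\leq2K$.
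\end{proof}

\section{A bound that does not grow with time}\label{sec:forever}

The logarithm of $t$ can be removed at the price of a larger dependence on $K$. The idea is to cancel each response as fully as possible by replays. For $\norm z\leq1$, the part that cannot be canceled has size
\begin{align*}
W(z,\cS)&=\min_{u\in\cone(\cS)}\norm{z+u}\\
&=\max\{z\cdot v: v\in\cC(\cS),\ \norm v\leq1\},
\end{align*}
where the second equality is conic duality.

\subsection{Choosing the queries}

For $l\in\{0,1,2,\ldots\}$ let $\sigma_l=4^{-l}/(1000\sqrt d)$. For $w\in\cC(\cS)$ define
\[ \Psi(w,\cS)=-\tfrac12\norm w^2+\sum_{l=0}^\infty2^{-l}H_{\sigma_l}(w,\cS). \]
By \eqref{eq:range}, the series converges uniformly on bounded sets and grows at most logarithmically in $\norm w$. So $\Psi(\cdot,\cS)$ has a unique maximizer $w(\cS)$, with value $\Lambda(\cS)\geq0$. Scaling this maximizer as in Lemma \ref{lem:compensate}c gives $\norm{w(\cS)}\leq2\sqrt d$. Then \eqref{eq:range} gives
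\[ \Lambda(\cS_0)\leq2d\sum_{l=0}^\infty2^{-l}\log(1+2/\sigma_l)=O(d\log d). \]

\begin{lem}\label{lem:width}
If $\norm z\leq1$ and $z\cdot w(\cS)\leq0$, then
\[ W(z,\cS)\leq50\big[\Lambda(\cS)-\Lambda(\cS\cup\{z\})\big]. \]
\end{lem}

\begin{proof}
Write $W=W(z,\cS)$, $w=w(\cS)$, and $\cS'=\cS\cup\{z\}$. Adding a constraint cannot increase $\Lambda$, so assume $W>0$. Choose $l$ with $2^{-l-1}<W\leq2^{-l}$. Choose $v\in\cC(\cS)$ with $\norm v\leq1$ and $z\cdot v=W$. Then $v\in\cC(\cS')$. Define
\[ w'=w(\cS')+\beta v,\qquad\beta=\frac{\sigma_l}W\leq\frac{2^{-l}}{500\sqrt d} . \]
By \eqref{eq:scale}, adding $\beta v$ does not decrease any term of the series. Hence
\[ \Psi(w',\cS')\geq\Lambda(\cS')-2\sqrt d\,\beta-\tfrac12\beta^2\geq\Lambda(\cS')-\tfrac3{500}2^{-l} . \]

Since $z\cdot w'\geq\sigma_l$ and $z\cdot w\leq0$, one has $z\cdot(w'-w)\geq\frac12(z\cdot w'+\sigma_l)$. Apply Lemma \ref{lem:midpoint} to every term of the series, keeping the gain only for term $l$:
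\[ 2\Lambda(\cS)\geq2\Psi\Big(\frac{w+w'}2,\cS\Big)\geq\Lambda(\cS)+\Psi(w',\cS')+\frac{2^{-l}}{36} . \]
Thus $\Lambda(\cS)-\Lambda(\cS')\geq(\frac1{36}-\frac3{500})2^{-l}\geq W/50$.
\end{proof}

\subsection{Algorithm and performance}

Keep a vector $p\in\cone(\cS)$ of postponed replays, initially zero. In each round:
\begin{itemize}
\item Query $w(\cS)$ and record $z$. Choose $u\in\cone(\cS)$ with $\norm{z+u}=W(z,\cS)$. Then insert $z$ in $\cS$.
\item Write $p+u=\sum_{i\in I}\lambda_iz_i$ with $|I|\leq d$, $z_i\in\cS$, and $\lambda_i>0$. As $\beta$ increases from $0$ to $1$, add $z_i$ to the queue at each jump of $\lfloor\beta\lambda_i\rfloor$. This takes one replay unless $z_i\in\cS_0$. Simultaneous jumps can be taken in any order.
\item Replace $p$ by $\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)z_i$.
\end{itemize}

\begin{thm}\label{thm:forever}
Under the assumptions of Theorem \ref{thm:main}, this deterministic algorithm satisfies, for all $t\geq1$:
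\[ \norm{\overline e(t)^+}\leq O\big(GK\log(2K)/t\big). \]
\end{thm}

\begin{proof}
At the end of each round, $Q+p$ equals the sum of the vectors $z+u$ over all rounds so far. By Lemma \ref{lem:width}, its norm is at most $50\Lambda(\cS_0)$. Also, $\norm p\leq d$ and $\norm u\leq2$. During a round, the queue differs from its starting value by $z+\beta(p+u)$, plus a rounding error of norm at most $d$. Hence $\norm Q\leq50\Lambda(\cS_0)+3d+3$ at all times. Apply \eqref{eq:queue-error}.
\end{proof}

\section{Problems with many constraints}\label{sec:many}

This section uses criterion \eqref{eq:weak} and avoids polynomial dependence on $K$. Expected values allow fractional replays, so the algorithm is first built in continuous time.

\subsection{A perturbed Lyapunov function}

Let $\Delta=\{v\in\R_+^d:\sum_kv_k\leq1\}$, and let $m(q)=\max\{0,q_0,\ldots,q_K\}$. Linear programming duality gives
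\begin{equation}\label{eq:h}
h(q,\cS):=\max_{v\in\cC(\cS)\cap\Delta}q\cdot v=\min_{u\in\cone(\cS)}m(q+u).
\end{equation}
Let $v(q)$ be a maximizing vertex in \eqref{eq:h}, chosen by a fixed ordering. Fix an integer $T\geq2$. Let $N$ be a centered Gaussian vector with covariance $256\log T$ times the identity. Define
\[ A(Q,\cS)=\E[h(Q+N,\cS)],\qquad \overline v=\E[v(Q+N)]. \]
Put $\chi=\log(d+1)$ and $\alpha=16\sqrt{2\chi\log T}$. The standard bound on a maximum of Gaussians gives $\E[m(N)]\leq\alpha$. By Jensen's inequality and subadditivity:
\begin{equation}\label{eq:sandwich}
h(Q,\cS)\leq A(Q,\cS)\leq h(Q,\cS)+\alpha .
\end{equation}

\begin{lem}\label{lem:gauss}
For every $z$ with $\norm z\leq1$:
\[ A(Q+z,\cS\cup\{z\})\leq A(Q,\cS)+2\overline v\cdot z+3/T . \]
\end{lem}

\begin{proof}
Compare two Gaussian laws with the covariance of $N$ whose means are at most $4$ apart. Under the first law, the log-likelihood ratio is distributed as $\eta Z+\eta^2/2$, where $Z$ is standard normal and $\eta\leq1/(4\sqrt{\log T})$. It exceeds $\log2$ only if $\eta Z>1/2$, which has probability at most $T^{-2}$. So any measurable $f$ with values in $[0,1]$ satisfies
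\begin{equation}\label{eq:shift}
\E_1[f]\leq2\E_2[f]+1/T ,
\end{equation}
where the subscripts denote the two laws, in either order.

Let $\zeta(q)=z\cdot v(q)\in[-1,1]$, with positive and negative parts $\zeta^+$ and $\zeta^-$. The function $\phi(\beta)=h(q+\beta z,\cS)$ is convex, with derivative $\zeta(q+\beta z)$ almost everywhere. Points $v$ in $\cC(\cS\cup\{z\})$ have $z\cdot v\geq0$, so $h(q+z,\cS\cup\{z\})\leq\phi(\beta)$ for all $\beta\geq1$. Minimizing over $\beta\in[1,4]$ gives
\begin{align*}
&h(q+z,\cS\cup\{z\})-h(q,\cS)\\
&\qquad\leq\int_0^1\zeta^+(q+\beta z)\,d\beta-\int_0^4\zeta^-(q+\beta z)\,d\beta .
\end{align*}
Set $q=Q+N$. By \eqref{eq:shift}, the first integral has mean at most $2\E[\zeta^+(Q+N)]+1/T$. The second has mean at least $2\E[\zeta^-(Q+N)]-2/T$. Subtracting proves the lemma.
\end{proof}

Let $R=(T\alpha\chi)^{1/3}$ and $\kappa=\alpha/R$. Define
\[ M(Q)=\frac R\chi\log\Big(1+\sum_{k=0}^Ke^{\chi Q_k/R}\Big). \]
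Then $m\leq M\leq m+R$ and $\nabla M\geq0$. For $\norm z\leq1$, the second derivative of $M$ in direction $z$ is at most $\chi/R$. The Lyapunov function is
\[ \Phi(Q,\cS)=A(Q,\cS)+\kappa M(Q). \]

\subsection{Algorithm and performance}

Begin an epoch with $Q=0$ and $\cS=\cS_0$, and repeat:
\begin{itemize}
\item Query $2\overline v+\kappa\nabla M(Q)$ and record $z$. Add $z$ to $Q$ at a constant rate over one unit of time, and insert $z$ in $\cS$.
\item Choose $u=\sum_i\lambda_iz_i$ attaining the minimum in \eqref{eq:h} for $q=Q$. If $\Phi(Q+u,\cS)>\Phi(Q,\cS)$, do nothing. Otherwise add $u$ to $Q$ at a constant rate over a \emph{replay interval} of length $\sum_{i\in I_1}\lambda_i$. As before, $I_1$ indexes the vectors outside $\cS_0$.
\end{itemize}
Stop the epoch at time $T$, after completing any query in progress. Run successive epochs with $T=2,4,8,\ldots$. Making all choices by fixed rules produces a deterministic timeline.

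To implement it, draw a single $U$ uniformly from $[0,1)$. On slot $t\geq1$, consult the timeline at time $t-1+U$. In a query interval, make that query. In a replay interval, replay $z_i$ with probability proportional to $\lambda_i$, for $i\in I_1$. Each half-open query interval contains exactly one sampling time. So every query is made, and its response is known before it is needed.

\begin{thm}\label{thm:many}
Under the assumptions of Theorem \ref{thm:main}, this randomized algorithm satisfies, for all $t\geq1$ and $k\in\{0,\ldots,K\}$:
\[ \E[\overline e_k(t)]\leq O\Big(\frac{G\sqrt{\log(2K)}\,\log^{1/6}(2t)}{t^{2/3}}\Big). \]
For $0<\epsilon\leq G/2$, it achieves \eqref{eq:weak} within $O(x^{3/2}\log^{1/4}x)$ slots, where $x=G\sqrt{\log(2K)}/\epsilon$.
\end{thm}

\begin{proof}
An epoch starts with $\Phi\leq2\alpha$ and has at most $T$ queries. By \eqref{eq:z} and Lemma \ref{lem:gauss}, each query increases $\Phi$ by at most $3/T+\kappa\chi/(2R)$. A completed replay interval does not increase $\Phi$. Since $T\kappa\chi/R=R$, after each completed step:
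\[ \Phi\leq\Phi_{max}:=2\alpha+3+R/2 . \]

Consider the second step of a round. By \eqref{eq:h} and \eqref{eq:sandwich},
\[ m(Q+u)=h(Q,\cS)\leq A(Q,\cS)\leq\Phi_{max}, \]
and $A(Q+u,\cS)\leq m(Q+u)+\alpha\leq A(Q,\cS)+\alpha$. If $u$ is rejected, it follows that $\kappa M(Q)<\kappa M(Q+u)+\alpha$, and so $m(Q)\leq\Phi_{max}+2R$. Thus $m(Q)\leq\Phi_{max}+2R$ at the end of every round, whether or not $u$ is used. A query adds at most $1$ to $m(Q)$, and $m$ is convex. Therefore, throughout the epoch:
\[ m(Q)\leq\Phi_{max}+2R+1=O\big(T^{1/3}\sqrt\chi\,\log^{1/6}T\big). \]

The expected sum of the vectors $z$ on slots $1,\ldots,t-1$ equals the integral over $[0,t-1]$ of the mean vector prescribed by the timeline. This is entrywise at most the sum of the queues of the epochs begun so far. Their bounds grow geometrically and sum to $O(t^{1/3}\sqrt\chi\log^{1/6}(2t))$. The result follows from \eqref{eq:z}, with slot $0$ contributing at most $G$.
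\end{proof}

\section{A converse}

The factor $\sqrt K$ is already forced by the need to use whole slots. Let $K\geq2$, and let $\cY$ consist of $K$ options of zero cost, where option $k$ uses $G$ units of resource $k$ and nothing else. Set $c_k=G/K$ for $k\in\{1,\ldots,K\}$. This problem is feasible and satisfies \eqref{eq:G}.

Suppose $t=iK+j$ with integers $i\geq0$ and $1\leq j\leq K/2$. Let option $k$ be used $i+n_k$ times in the first $t$ slots, so that $\sum_kn_k=j$. Then $t\,\overline e_k(t)=G(n_k-j/K)$, which is at least $Gn_k/2$ when $n_k\geq1$. The positive $n_k$ are integers whose sum is at least $j$. Hence every sequence of options satisfies
\begin{equation}\label{eq:lower}
\norm{\overline e(t)^+}\geq\frac{G\sqrt j}{2t} .
\end{equation}

\begin{thm}\label{thm:converse}
Let $K\geq2$ and $0<\epsilon\leq G/8$, and define
\[ T^*=\min\{G^2/\epsilon^2,\ G\sqrt K/\epsilon\}. \]

a) On the problem above, every sequence of options has convergence time greater than $T^*/32$ under \eqref{eq:strong}.

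b) A deterministic price-based algorithm has convergence time $O(T^*\log^2(G/\epsilon))$ on every feasible problem that satisfies the assumptions of Section \ref{sec:assumptions}.
\end{thm}

\begin{proof}
a) Let $n=\lfloor K/2\rfloor\geq K/3$, and consider the sequence
\[ 1,\ 2,\ \ldots,\ n,\ n+K,\ n+2K,\ \ldots \]
Consecutive terms have ratio at most $4$, and $T^*/8\geq1$. So some term $t$ lies in $(T^*/32,T^*/8]$. If $t\leq n$, then \eqref{eq:lower} gives an error of at least $G/(2\sqrt t)\geq\sqrt2\,\epsilon$. Otherwise it gives an error of at least $G\sqrt n/(2t)\geq4\epsilon/\sqrt3$. Both exceed $\epsilon$.

b) If $K\geq G^2/\epsilon^2$, use the rule that gives \eqref{eq:simple}. Otherwise use Theorem \ref{thm:main}, noting that $\log(G\sqrt K/\epsilon)\leq2\log(G/\epsilon)$.
\end{proof}

The example is also a linear program over a simplex, provided ties are broken in favor of vertices. It has the Lagrange multiplier $0$, so assuming a multiplier does not improve the worst case.

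\section{Convex programs and equality constraints}\label{sec:convex}

Let $\mathcal X$ be a compact convex subset of a Euclidean space, and let $f,g_1,\ldots,g_K$ be continuous convex functions on $\mathcal X$. Consider a feasible program:
\begin{eqnarray*}
\mbox{Minimize:} & f(x)\\
\mbox{Subject to:} & g_k(x)\leq c_k\quad\forall k\in\{1,\ldots,K\}\\
& x\in\mathcal X
\end{eqnarray*}
Take $\cY=\{(f(x),g_1(x),\ldots,g_K(x)):x\in\mathcal X\}$. By Jensen's inequality, $y_0^{opt}$ equals the optimal value $f^*$. The response \eqref{eq:response} chooses $x(t)\in\mathcal X$ to minimize
\[ \theta_0(t)f(x)+\sum_{k=1}^K\theta_k(t)g_k(x). \]
This is the drift-plus-penalty subproblem, and it splits across users whenever the program is separable. The weights are computed centrally.

Let $\overline x(t)=\frac1t\sum_{\tau=0}^{t-1}x(\tau)$. Jensen's inequality also gives
\[ f(\overline x(t))-f^*\leq\overline e_0(t),\qquad g_k(\overline x(t))-c_k\leq\overline e_k(t). \]
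So Theorems \ref{thm:main} and \ref{thm:forever} bound the errors of $\overline x(t)$, and Theorem \ref{thm:many} bounds their expectations. An affine equality can be written as two inequalities, which at most doubles $K$ and $G^2$. Programs with no Lagrange multiplier, such as minimizing $x$ over $[-1,1]$ subject to $x^2\leq0$, are covered as well.

\section{Conclusions}

For static problems with repeatable responses, the optimal worst-case convergence time of price-based algorithms in the Euclidean norm is $\min\{G^2/\epsilon^2,G\sqrt K/\epsilon\}$, up to a squared logarithm. No constraint qualification is needed. Two questions remain open. The first is whether the cumulative error can be kept at $O(G\sqrt K)$ for all time. The second is whether the exponent $3/2$ of Theorem \ref{thm:many} can be lowered to $1$ while keeping a logarithmic dependence on $K$.

\end{document}
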